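# Two Rounds of Quantum Queries Suffice for Distribution Closeness Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest known quantum closeness testers make their queries one after another. We show that two rounds of parallel queries are enough. Our main tool estimates any probability to additive error $\epsilon$ with $O(1/\epsilon)$ queries in two rounds. It gives two-round closeness testers with $O(1/\epsilon)$ queries in $l^2$-distance and $O(\sqrt n/\epsilon)$ queries in $l^1$-distance. One round, in contrast, is no better than classical sampling. For every number $r\ge2$ of rounds, we also determine up to constant factors the cost of distinguishing any two given distributions and the cost of $l^1$-closeness testing.

## 1 Introduction

A closeness tester decides whether two unknown distributions on $[n]$ are equal or $\epsilon$-far apart. Li and Luo [LL23], improving on [GL20], gave quantum testers with $O(1/\epsilon)$ queries in $l^2$-distance and $O(\sqrt n/\epsilon)$ queries in $l^1$-distance. Both are polynomially better than any classical tester.

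A classical tester, however, can draw all its samples at once. The tester of [LL23] is one long run of amplitude estimation, in which each query waits for the previous one. For Grover search such waiting is unavoidable [Zal99]. We ask how much of it distribution testing needs.

### 1.1 Query-access models and problem statements

**Definition 1 (Purified access [GL20]).** An oracle for a distribution $p$ on $[n]$ is a unitary with $U_p|0\rangle=\sum_y\sqrt{p_y}\,|\phi_y\rangle_A|y\rangle_B$, where the $\phi_y$ are orthonormal. A query is a possibly controlled call to $U_p$ or $U_p^\dagger$.

**Definition 2 (Rounds).** An $(r,T)$-algorithm has at most $r$ rounds. In round $t$ it makes $w_t$ queries on disjoint registers, where $\sum_t w_t\le T$. Arbitrary input-independent operations are allowed between rounds. The schedule $(w_t)$ may be chosen at random in advance.

An algorithm must succeed with probability at least $2/3$ for every valid oracle. The bounds $r$ and $T$ may not depend on the size of register $A$.

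**Definition 3 (Problems).** In *$l^\alpha$-closeness testing* one has oracles for $p$ and $q$ and must distinguish $p=q$ from $\|p-q\|_\alpha\ge\epsilon$. In the *robust* version the first case is $\|p-q\|_\alpha\le(1-\nu)\epsilon$. In *distinguishing $p$ from $q$*, both distributions are known and one has an oracle for one of them.

### 1.2 Contributions

Our main result is that the quadratic speedup for estimating a probability needs only two rounds.

**Theorem 4.** Let $U$ be an unknown unitary, let $|\psi\rangle=U|0\rangle$, and let $Z$ be a known observable with eigenvalues $\pm1$. Then $\langle\psi|Z|\psi\rangle$ can be estimated to additive error $\epsilon$, with probability at least $0.9$, by one round of $O(1/\epsilon)$ calls to $U$ followed by one round of $O(1/\epsilon)$ calls to $U^\dagger$.

**Corollary 5.** The acceptance probability of any $(r,T)$-algorithm with a fixed schedule can be estimated to additive error $\epsilon$ by a $(2r,O(T/\epsilon))$-algorithm.

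*Proof.* Defer its measurements and take it as $U$. ∎

The price is width, since $O(1/\epsilon)$ copies of the register are held at once. The same method recovers every query bound of [LL23] in constantly many rounds.

**Theorem 6.**

(a) There is a $(2,O(1/\epsilon))$-algorithm for $l^2$-closeness testing that never rejects when $p=q$.

(b) There is a $(3,O(1/\eta))$-algorithm that estimates $\|p-q\|_2$ to additive error $\eta$.

**Corollary 7.** There is a $(2,O(\sqrt n/\epsilon))$-algorithm for $l^1$-closeness testing and a $(3,O(1/(\nu\epsilon)))$-algorithm for robust $l^2$-closeness testing.

*Proof.* Use $\|p-q\|_1\le\sqrt n\|p-q\|_2$ in (a), and $\eta=\nu\epsilon/3$ in (b). ∎

Two rounds cannot be reduced to one.

**Theorem 8.** Any decision problem about $p,q$ that has a $(1,T)$-algorithm can be solved classically with $T$ samples from each distribution.

Next we determine what further rounds are worth. For $r\ge1$ define
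$$K_r(p,q)=\max\Big\{\sum_y h_y(p_y-q_y)\;:\;|h_y|\le r,\ \ \sum_y(p_y+q_y)h_y^2\le1\Big\}.$$
Then $K_2=\Theta(\|p-q\|_1)$, while $K_\infty=\Theta(H)$ for the Hellinger distance $H=\|\sqrt p-\sqrt q\|_2$.

**Theorem 9.** For all $p\ne q$ and $r\ge2$, distinguishing $p$ from $q$ in $r$ rounds takes $\Theta(1/K_r(p,q))$ queries.

For example, telling probability $\mu$ from $\mu+\Delta$, where $\Delta\le\mu\le1/4$, takes $\Theta((\sqrt\mu+1/r)/\Delta)$ queries. So depth is needed only to exploit rare events. For $l^1$-closeness it helps very little.

**Theorem 10.** For all $n\ge2$, $0<\epsilon\le1/128$ and $r\ge2$, the query complexity of $l^1$-closeness testing in $r$ rounds is
$$\Theta\left(\frac{\sqrt n}{\epsilon\sqrt{\log(2+\min\{r,n\epsilon^2\})}}\right).$$

Li and Luo asked whether $\Omega(\sqrt n/\epsilon)$ queries are necessary. By Theorem 10, this holds exactly when $\min\{r,n\epsilon^2\}$ is bounded.

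**Table 1.** Query complexity by number of rounds.

| Rounds | Two known distributions | $l^2$-closeness | $l^1$-closeness |
|---|---|---|---|
| Unlimited, earlier work | $\Theta(1/H)$ [Bel19] | $O(1/\epsilon)$ [LL23] | $O(\sqrt n/\epsilon)$ [LL23] |
| 1, or classical | $\Theta(1/H^2)$ | $\Theta(1/\epsilon^2)$ [CDVV14] | $\Theta(n^{2/3}/\epsilon^{4/3}+\sqrt n/\epsilon^2)$ [CDVV14] |
| 2, this paper | $\Theta(1/\lVert p-q\rVert_1)$ | $\Theta(1/\epsilon)$ | $\Theta(\sqrt n/\epsilon)$ |
| $r\ge2$, this paper | $\Theta(1/K_r)$ | $\Theta(1/\epsilon)$ | Theorem 10 |

### 1.3 Techniques

The tester of [LL23] detects an event of probability about $\epsilon^2$, which by Theorem 9 needs depth. We instead detect a bias $a\approx\epsilon$ in an almost fair coin. A single reflection turns the bias into a phase $e^{ia}$ with error at most $a^2$. A shared control qubit adds up these phases over $m$ copies. The total error $ma^2$ is small once $|a|\ll1/\sqrt m$, and ordinary samples from the first round let us recentre any coin to that accuracy.

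For the $l^1$ lower bound, we hide the difference between $p$ and $q$ behind common elements at about $\log r$ probability scales. A compressed-oracle argument moves the difference from each scale to the next. Smaller scales are handled by showing that the acceptance probability varies only on the $l^1$-scale $1/(rT)$.

### 1.4 Related works on distribution testing

Quantum distribution testing began with [BHH11, CFMW10]. The testers of [LL23] also appear in [LWL24], and [CKO24] rederived the $O(\sqrt n/\epsilon)$ bound for uniformity testing through mean estimation. Sample-to-query lifting gives lower bounds equal to the square roots of the classical ones [CWZ25].

Low-depth amplitude estimation with unentangled repetitions has a tradeoff of about $rT=1/\epsilon^2$ [GKL+22]. The closest earlier work to Theorem 4 is by Oshio, Wada and Yamamoto [OWY25]. They combine a GHZ state with quantum signal processing to reach logarithmic depth, with a polylogarithmic overhead in queries. Adding phases across entangled copies is their approach too. Our recentring step replaces signal processing and makes both the rounds and the queries optimal.

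Parallel unitary tomography also achieves $1/\epsilon$ scaling, but its cost grows with the dimension of the oracle [HLY26, SZ26]. The work [AGK26] gives almost tight bounds for distinguishing two distributions under a different restriction, a cap on the total queries in each coherent subroutine.

Hiding light elements behind heavy ones is a classical idea [Val11, CDVV14]. Continuous interpolation between i.i.d. priors is used for quantum lower bounds in [KMSS26]. Other borrowed tools are credited where they appear.

## 2 Preliminaries

All implied constants are absolute. Let $U_{pq}$ prepare a uniform bit $c$ and call $U_p$ if $c=0$ and $U_q$ if $c=1$. The two controlled calls can act on separate registers, so $U_{pq}$ takes one round. It yields $(0,y)$ with probability $p_y/2$ and $(1,y)$ with probability $q_y/2$.

**Fact 11 (Amplitude amplification [BHMT02]).** Given an event and $M\in(0,1]$, at most $M^{-1/2}$ calls to $U^{\pm1}$ multiply the probabilities of all outcomes in the event by a common *gain* $g\le1/M$. If the event has probability at most $M$, then $g\ge1/(25M)$.

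Here $g=\sin^2(j\varphi)/\sin^2\varphi$, where $\sin^2\varphi$ is the probability of the event and $j$ is the largest odd integer at most $M^{-1/2}$.

**Fact 12 ([Bel19]).** With unlimited rounds, $p$ can be distinguished from $q$ with $O(1/H)$ queries.

We use the Paley–Zygmund inequality in this form: if $\mathbb EX^4\le C(\mathbb EX^2)^2$, then $X^2\ge\mathbb EX^2/4$ with probability at least $9/(16C)$. Note also that $K_r\le K_{r'}\le(r'/r)K_r$ for $r\le r'$.

## 3 Quantum Algorithms

### 3.1 Two rounds

Let $a=\langle\psi|Z|\psi\rangle$, $S=(I+iZ)/\sqrt2$ and $R_\psi=2|\psi\rangle\langle\psi|-I$.

> **Algorithm 1.** *Input:* $U$, $Z$ and an integer $m$.
>
> 1. (Round 1) Prepare $|\psi\rangle^{\otimes m}$ and a control qubit $|+\rangle$.
> 2. Apply $S^\dagger$ to every copy if the control is $0$, and $S$ if it is $1$.
> 3. (Round 2) Apply $U^\dagger$ to every copy.
> 4. If the control is $1$, apply $2|0\rangle\langle0|-I$ to every copy.
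> 5. Measure Pauli $X$ or Pauli $Y$ on the control.

**Lemma 13.** We have $\langle\psi|SR_\psi S|\psi\rangle=\zeta(a):=1+ia-a^2$. The two measurements in Algorithm 1 have means $\operatorname{Re}\zeta(a)^m$ and $\operatorname{Im}\zeta(a)^m$. Moreover,
$$|\zeta(a)^m-e^{ima}|\le ma^2.\tag{1}$$

*Proof.* Since $S^2=iZ$, the inner product is $2\langle\psi|S|\psi\rangle^2-ia=(1+ia)^2-ia=\zeta(a)$. In particular $|\zeta(a)|\le1$. The two branches end in $(U^\dagger S^\dagger\psi)^{\otimes m}$ and $(U^\dagger R_\psi S\psi)^{\otimes m}$, whose inner product is $\zeta(a)^m$. For $|a|\le1$ we have $|1-a^2-\cos a|\le13a^2/24$ and $|a-\sin a|\le a^2/6$. So $|\zeta(a)-e^{ia}|\le a^2$, and (1) follows by telescoping. ∎

**Proof of Theorem 4.** Let $J=\lceil\log_2(2/\epsilon)\rceil$ and $N=2500\cdot2^J$. Prepare all the copies of $\psi$ needed below in the first round. Measure $Z$ on $N$ of them and let $\hat a$ be the average. By Chebyshev's inequality, $b=(a-\hat a)/2$ satisfies $b^2\le25/N$ with probability at least $0.99$.

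Attach two qubits to each remaining copy: a coin in state $|+\rangle$, and a qubit whose Pauli-$z$ mean is $-\hat a$. Let $Z'$ act as $Z$ when the coin is $0$, and as Pauli $z$ on the second qubit when it is $1$. Then $Z'$ has eigenvalues $\pm1$ and mean $b$. Attaching these qubits takes no query, so Algorithm 1 can continue from Step 2 on the enlarged copies. By (1),
$$|\zeta(b)^m-e^{imb}|\le0.01\qquad(m\le2^J).$$

We finish as in nonadaptive phase estimation [HBB+09, KLY15]. For each $j=0,\dots,J$, run Algorithm 1 with $m=2^j$ a total of $C(J-j+1)$ times in each basis, all in parallel. For a large constant $C$, Hoeffding's inequality gives an estimate within $1/4$ of $e^{i2^jb}$, except with probability $2^{j-J}/200$. Choose any $\hat b\in[-1,1]$ for which every $e^{i2^j\hat b}$ is within $1/4$ of its estimate, and output $\hat a+2\hat b$.

If all estimates are good, such a $\hat b$ exists, and each $2^j(b-\hat b)$ lies within $0.51$ of $2\pi\mathbb Z$. Starting from $|b-\hat b|\le2$, induction gives $2^j|b-\hat b|\le0.51$ for all $j\le J$. The error is therefore at most $\epsilon$.

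**Complexity.** The number of copies is $N+2C\sum_j2^j(J-j+1)=O(1/\epsilon)$. ∎

To test whether $a=0$, no recentring is needed. The **zero test with threshold $\eta$** picks $m$ uniformly from $\{1,\dots,M\}$, where $M=\lceil4/\eta\rceil$. It runs Algorithm 1 with Pauli $X$ and rejects on outcome $-1$. If $a=0$, it never rejects. If $|a|\ge\eta$, then
$$|\mathbb E\,\zeta(a)^m|\le\frac2{M|1-\zeta(a)|}\le\frac2{M|a|}\le\frac12,$$
so it rejects with probability at least $1/4$.

**Proof of Theorem 6(a).** Choose uniform signs $s_y$, as in the sketch of [AMS99]. Take $U=U_{pq}$ and $Z=(-1)^cs_y$, so that $a=\frac12\sum_ys_y(p_y-q_y)$. If $p=q$, then $a=0$. In general $\mathbb Ea^2=\|p-q\|_2^2/4$ and $\mathbb Ea^4\le3(\mathbb Ea^2)^2$. Hence in the far case $|a|\ge\epsilon/4$ with probability at least $3/16$. Run constantly many independent zero tests with threshold $\epsilon/4$ in parallel, and reject if any rejects. ∎

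### 3.2 Three rounds

A third round gives a coherent phase oracle, of the kind used in gradient-based estimation [Jor05, GAW19, vA21].

**Lemma 14.** Let $(G_x)$ be known Hermitian operators of norm at most $1$, and let $\mu_x=\langle\psi|G_x|\psi\rangle$. Three rounds and $O(m)$ calls to $U^{\pm1}$ map any unit vector $\sum_x\alpha_x|x\rangle$ to within distance $0.1$ of $\sum_x\alpha_xe^{im\mu_x/2}|x\rangle\otimes|\Psi\rangle$, where $\Psi$ does not depend on $x$.

*Proof.* In the first round prepare $\Psi$. It consists of $N=50m$ reference copies of $\psi$ and $m$ working copies of $\psi\otimes|0\rangle$. Work controlled on $x$ and on the eigenvalue $\hat\mu$ of the average of $G_x$ over the reference copies. Put
$$D=\frac{G_x-\hat\mu}2,\qquad Z=\begin{pmatrix}D&\sqrt{I-D^2}\\ \sqrt{I-D^2}&-D\end{pmatrix}.$$
Apply $SR_{\psi\otimes|0\rangle}S$ to each working copy, which takes two rounds. Then apply the phase $e^{im\hat\mu/2}$.

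For each $x$, the overlap of the result with $\Psi$ is $\mathbb E[e^{im\hat\mu/2}\zeta((\mu_x-\hat\mu)/2)^m]$. By (1), this is within $m/(4N)$ of $e^{im\mu_x/2}$. The squared distance is thus at most $m/(2N)=0.01$ in each of the orthogonal branches $x$. ∎

**Proof of Theorem 6(b).** For $x\in[-1,1]^n$, let $G_x$ take the value $(-1)^cx_y$ on the outcome $(c,y)$ of $U_{pq}$. Apply Lemma 14 to the unit wave function $\Omega(x)=\prod_y\cos(\pi x_y/2)$. Rounding $x$ to a fine grid inside $G_x$ confines this register to a finite-dimensional subspace, at arbitrarily small error. We obtain approximately $\Omega_k=e^{ik\cdot x}\Omega$, where $k=m(p-q)/4$.

Measure $\mathcal H=-\Delta-n\pi^2/4\ge0$, where $\Delta$ is the Dirichlet Laplacian. Since $\mathcal H\Omega=0$,
$$\big\|(\mathcal H-\|k\|_2^2)\Omega_k\big\|=2\|k\cdot\nabla\Omega\|=\pi\|k\|_2.$$
If $k=0$, the outcome $E$ on $\Omega_k$ is $0$. Otherwise $|\sqrt E-\|k\|_2|\le|E-\|k\|_2^2|/\|k\|_2$, so $\mathbb E(\sqrt E-\|k\|_2)^2\le\pi^2$. Hence $4\sqrt E/m$ is within $16\pi/m$ of $\|p-q\|_2$ with probability at least $15/16-0.1$. Take $m=\lceil16\pi/\eta\rceil$. ∎

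### 3.3 More rounds

**Proof of the upper bound in Theorem 9.** If $rK_r$ exceeds a suitable constant, the algorithm of Fact 12 makes $O(1/K_r)$ queries and fits in $r$ rounds. So assume $rK_r=O(1)$. For $1\le\rho\le r$, we build a sequential algorithm with $O(\rho)$ queries whose acceptance probabilities on $p$ and $q$ differ by $\Omega(\rho K_\rho)$.

Take a maximizer for $K_\rho$ and subtract its $q$-mean. The result $h$ has $|h|\le2\rho$, $\mathbb E_qh=0$, $\mathbb E_ph=K_\rho$, and second moment at most $4$ under both distributions. Let $s=1/(4\rho)$ and $z=(1-s)/(1+s)$. Choose $g_y$ with $|sg_y|\le1$ and $g_y/(1+s^2g_y^2)=h_y$.

We use the unitary $V=R_\psi D$ of [KO23], where $D$ multiplies outcome $y$ by $(1-ig_y)/(1+ig_y)$. The rank-one inverse formula applied to $I-zV=I+zD-2z|\psi\rangle\langle\psi|D$ gives
$$s+2s\sum_{k\ge1}z^k\langle\psi|V^k|\psi\rangle=\frac1W,$$
where
$$W=\frac1s\Big\langle\psi\Big|\frac{I-zD}{I+zD}\Big|\psi\Big\rangle=\mathbb E\,\frac{1+g^2}{1+s^2g^2}+i\,\frac{1-s^2}s\,\mathbb Eh.$$
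Since $|g|\le2|h|$, we have $1\le\operatorname{Re}W\le9$. So $\operatorname{Im}(1/W)$ is $0$ under $q$ and has size $\Omega(\rho K_\rho)$ under $p$.

The weights $s,2sz,2sz^2,\dots$ sum to $1$. Draw $k\ge0$ with these weights. If $k\le C\rho$, run the Hadamard test for $\operatorname{Im}\langle\psi|V^k|\psi\rangle$; otherwise toss a fair coin. The acceptance probability of each test depends only on the distribution. By Lemma 17 below, for $k\ge\rho$ the $k$-th test has gap $O(kK_{2k+1})=O(k^2K_\rho/\rho)$. The truncation therefore changes the total gap by at most
$$O(\rho K_\rho)\sum_{k>C\rho}2sz^k(k/\rho)^2.$$
This is less than half the gap when $C$ is a large constant.

**Complexity.** If $r\ge6C$, take $\rho=r/(6C)$ and apply Corollary 5. This uses at most $r$ rounds and $O(1/K_\rho)=O(1/K_r)$ queries. If $r<6C$, apply Theorem 4 to the event $\{y:p_y>q_y\}$, whose probabilities differ by at least $K_r/(2r)$. ∎

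**Proof of the upper bound in Theorem 10.** By Corollary 7, we may assume that $\min\{r,n\epsilon^2\}$ exceeds a large constant. Put
$$L=\big\lfloor\tfrac1{20}\log_2\min\{r,n\epsilon^2\}\big\rfloor,\qquad T=\sqrt{n/L}\,/\epsilon,$$
so that $T\epsilon^2\ge256^L$. Write $u=(p+q)/2$ and $\delta=(p-q)/2$.

> **Algorithm 2.** Pick $I$ uniformly from $\{L+1,\dots,2L\}$. Set $k=\lceil LT4^{-I}\rceil$, $N_j=4^jT$, $M_0=1$, and $M_j=\min\{1,100\cdot2^{-I-3j}\}$ for $j\ge1$.
>
> 1. Draw $k$ samples $(c,y)$ from $U_{pq}$. Let $\mathcal S_0$ be the set of labels seen, and let $s_y=(-1)^c$ for the first sample with label $y$.
> 2. For $j=1,\dots,I$, draw $\lceil25N_jM_{j-1}\rceil$ samples in parallel, each after amplifying the event $y\in\mathcal S_{j-1}$ with parameter $M_{j-1}$. Delete the labels seen to obtain $\mathcal S_j$.
> 3. Let $U$ amplify $y\in\mathcal S_I$ with parameter $M_I$. Let $Z$ be $(-1)^cs_y$ on this event and a fresh fair sign outside it. Run the zero test with threshold $c_04^I/T$, for a small constant $c_0$.

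This never rejects when $p=q$. By parallel repetition, it suffices to reject with constant probability when $\|p-q\|_1\ge\epsilon$.

Call $y$ *light* if $u_y\le1/(3500\cdot16^LT)$. If the other labels contribute at least $\epsilon/4$ to $\|\delta\|_1$, then $\|\delta\|_2=\Omega(\epsilon/\sqrt{16^LT})=\Omega(1/T)$. The tester of Theorem 6(a), run alongside, handles that case with $O(T)$ queries. So assume the light labels contribute at least $\epsilon/4$.

*The set becomes rare.* Let $\mu_j=\sum_yu_y\cdot N_ju_ye^{-N_ju_y}$. Since $\sum_j4^jxe^{-4^jx}\le2$ for all $x\ge0$, we have $\sum_j\mu_j\le2$. If $u(\mathcal S_{j-1})\le M_{j-1}$, then $y$ survives step $j$ with probability at most $e^{-N_ju_y}$. Also $\Pr[y\in\mathcal S_0]\le ku_y$. By Markov's inequality, the bound $u(\mathcal S_j)\le M_j$ first fails at $j$ with probability at most
$$\frac{k\mu_j/N_j}{100\cdot2^{-I-3j}}\le\frac{L\mu_j2^{j-I}}{50}.$$
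Summing over $j\le I$ and averaging over $I$, the failure probability is at most $0.08$.

*The signal survives.* Let $t_y=\min\{u_y,1/n\}\,\delta_y^2/u_y^2\le1/n$ for light $y$ with $u_y>0$, and let $t_y=0$ otherwise. By Cauchy–Schwarz,
$$\sum_yu_yt_y\ge\frac{(\epsilon/4)^2}{\sum_y\max\{1,nu_y\}}\ge\frac{\epsilon^2}{32n}.$$
A light label enters $\mathcal S_0$ with probability at least $ku_y/2$, and these events are negatively correlated. So $\sum_{y\in\mathcal S_0}t_y$ has mean at least $k\epsilon^2/(64n)$ and variance at most $1/n$ times its mean. As $k\epsilon^2\ge16^L$ is large, it is at least half its mean with probability $0.99$.

Each light label is deleted with probability at most $\sum_j26N_ju_y\le0.01$. So Step 2 removes more than half of this sum with probability at most $0.02$. Altogether, with probability at least $0.8$,
$$u(\mathcal S_I)\le M_I\qquad\text{and}\qquad\sum_{y\in\mathcal S_I}\frac{\delta_y^2}{u_y}\ge\frac{k\epsilon^2}{256n}\ge\frac{4^{-I}}{256T}.$$

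Condition on all labels drawn. The signs $s_y$ are then independent with means $\delta_y/u_y$. Every term of $X=\sum_{y\in\mathcal S_I}s_y\delta_y$ has nonnegative mean, so $\mathbb EX^2\ge\max\{(\mathbb EX)^2,\sum_{\mathcal S_I}\delta_y^2\}$. Hoeffding's inequality now gives $\mathbb EX^4=O((\mathbb EX^2)^2)$. Hence $|X|\ge\mathbb EX/2$ with constant probability. The mean of $Z$ is $X$ times a gain of at least $16^I/2500$, so the zero test rejects with constant probability.

**Complexity.** Step 1 and the case $j=1$ cost $O(T)$. Each later $j$ costs $O(N_j\sqrt{M_{j-1}}+M_{j-1}^{-1/2})$, and $N_j\sqrt{M_{j-1}}=O(T2^{(j-I)/2})$. These costs sum to $O(T)$. Step 3 costs $O(T/4^I)\cdot O(4^I)$. The number of rounds is $O(\sum_jM_j^{-1/2})=O(16^L)$, which is at most $r$. ∎

## 4 Lower Bounds

### 4.1 One round

**Proof of Theorem 8.** Take $\phi_y=|y\rangle|\gamma_y\rangle$ with independent Haar-random $\gamma_y\in\mathbb C^D$. Let $|0\rangle$ be an extra basis vector orthogonal to the resulting state $\psi$. Use the self-inverse oracle
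$$U_p=\big(I-|0\rangle\langle0|+|\psi\rangle\langle0|\big)+\big(|0\rangle-|\psi\rangle\big)\langle\psi|,$$
and choose $U_q$ independently in the same way. The state entering the round is independent of $\psi$, and $\mathbb E|\psi\rangle\langle\psi|\le I/D$. So dropping the second term from every call changes the averaged output probabilities by $o(1)$ as $D\to\infty$, uniformly in $p,q$.

After this change, the output vector is a polynomial in the vectors $\sqrt{p_y}\gamma_y$ and their analogues for $q$, with no complex conjugates. Averaging over their phases removes all cross terms between different multidegrees. The acceptance and rejection probabilities thus become polynomials in $p,q$ with nonnegative coefficients. Make both homogeneous of degree $T$ in $p$ and in $q$, using the factors $\sum_yp_y$ and $\sum_yq_y$.

Their sum tends to $1$ on all pairs of distributions. Its coefficients therefore tend to those of $(\sum_yp_y)^T(\sum_yq_y)^T$. Along a subsequence, each acceptance coefficient converges to some fraction of the corresponding multinomial coefficient. The classical tester accepts each pair of histograms with that fraction as its probability. ∎

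### 4.2 Random strings

Let $P$ be a distribution on a finite alphabet, and let $f\sim P^M$ be a random string. Querying $f$ on a uniform superposition of addresses gives purified access to its empirical distribution, or to any fixed image of that distribution. As $M\to\infty$, with probability tending to $1$ this oracle is within $o(1)$ of a valid oracle for the corresponding image of $P$.

It therefore suffices to bound the acceptance probability $A(P)$, averaged over $f$, of an $(r,T)$-algorithm that queries $f$. By averaging, we may fix its schedule. We allow a null address on which a query does nothing.

**Lemma 15.** If the entries of each of $v_1,\dots,v_j$ sum to zero, then
$$|\partial_{v_1}\cdots\partial_{v_j}A(P)|\le(16rT)^j\prod_l\|v_l\|_1.$$

*Proof.* The acceptance probability on $f$ is a matrix element of the algorithm followed by a projector and the inverse algorithm. This circuit has at most $2r$ rounds, with widths $w_t$ summing to at most $2T$. Let $\mathcal F$ consist of all matrix elements between unit vectors of circuits with this schedule, with arbitrary contractions between rounds. Each $F\in\mathcal F$ has $|F|\le1$.

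Let $f^{x\to a}$ be $f$ with entry $x$ set to $a$, and put $\mathcal D_aF(f)=\sum_x[F(f^{x\to a})-F(f)]$. Then $\partial_v\mathbb EF=\sum_av_a\mathbb E\mathcal D_aF$. By induction, it suffices to write $\mathcal D_aF$ as a combination of members of $\mathcal F$ of total absolute weight at most $16rT$.

Let $\Pi_{t,x}$ project onto the event that round $t$ addresses $x$. The operators of round $t$ for $f^{x\to a}$ and for $f$ differ by an operator $D_{t,x}=\Pi_{t,x}D_{t,x}\Pi_{t,x}$. Expand $F(f^{x\to a})-F(f)$ by the first round $s$ and the last round $t\ge s$ in which this difference is taken. Rounds strictly between them use $f^{x\to a}$, and rounds outside use $f$.

To sum over $x$, insert $J_s=\sum_x|x\rangle\otimes\Pi_{s,x}$ before round $s$ and $J_t^\dagger$ after round $t$. Here $\|J_s\|\le\sqrt{w_s}$. With $x$ held in a register, a round of queries to $f^{x\to a}$ is simulated by one round of the same width to $f$. Each $D$ is a difference of two such rounds. The total weight is at most $4\sum_{s\le t}\sqrt{w_sw_t}\le16rT$. ∎

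The next lemma is Zhandry's compressed oracle [Zha19]. Each of its queries has the form "prepare, copy, unprepare", as in the key lemma of [LL23]. A *cell* is a register spanned by the alphabet and an extra symbol $\bot$. Put
$$|v\rangle=|\bot\rangle-\sum_a\sqrt{P(a)}\,|a\rangle,\qquad R=I-|v\rangle\langle v|.$$

**Lemma 16.** For some $T'\le4T$,
$$2A(P)-1=\langle\Omega|G_{T'}RG_{T'-1}\cdots RG_0|\Omega\rangle.$$
Here $R$ acts on the first cell, and all cells of $\Omega$ hold $\bot$. The unitaries $G_t$ are independent of $P$ and preserve the number of cells holding each symbol.

*Proof.* The state $R^{\otimes M}|\bot\rangle^{\otimes M}$ purifies $f$. Conjugate the algorithm by $R^{\otimes M}$. Since $R^2=I$, a query at $x$ becomes the following: apply $R$ to cell $x$, add its content to the answer register, and apply $R$ again. Controlled swaps bring the addressed cell to the first position, with a spare cell for the null address. Finally, run the algorithm, apply the sign $+1$ on acceptance and $-1$ on rejection, and run it backwards. ∎

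**Lemma 17.** We have $|A(p)-A(q)|=O(TK_r(p,q))$.

*Proof.* We may assume $K_r\le1/4$. By convex duality, $p-q=b+e$ with
$$r\|b\|_1+\Big(\sum_y\frac{e_y^2}{p_y+q_y}\Big)^{1/2}=K_r.$$
Set $\tilde p_y=q_y$ if $|b_y|\ge|e_y|$, and $\tilde p_y=p_y$ otherwise. Then $\|\tilde p-p\|_1\le2K_r/r$ and $\|\sqrt{\tilde p}-\sqrt q\|_2\le2K_r$. Normalizing $\tilde p$ to a distribution $p'$ at most doubles both distances. Lemma 15 gives $|A(p)-A(p')|=O(TK_r)$. The operators $R$ for $p'$ and $q$ differ by $O(K_r)$, so Lemma 16 gives $|A(p')-A(q)|=O(TK_r)$. ∎

This completes the proof of Theorem 9. Applied to a fair coin and an $\epsilon$-biased coin, it also gives $\Omega(1/\epsilon)$ for both closeness problems.

### 4.3 Closeness testing

Let $N=n-1$, and use the alphabet $\{*\}\cup([N]\times\{1,2\})$. A distribution $P$ on it has two images on $\{*\}\cup[N]$, given by $p_y=P(y,1)$ and $q_y=P(y,2)$, with all remaining mass on $*$.

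For $\kappa\in[0,1]^2$, obtain $P^{y,\kappa}$ by multiplying $P(y,c)$ by $\kappa_c$ and moving the lost mass to $*$. Put $d(\kappa)=2-\kappa_1-\kappa_2$.

Fix $P$ with $P(*)\ge1/2$, and a set $Y$ of labels with $P(y,1)=P(y,2)=\theta_y>0$. Cut the product in Lemma 16 at its $t$-th $R$, so that it reads $\langle\chi_t|R|\Phi_t\rangle$. Let $\hat n_y$ count the cells with label $y$, and let $Q_y$ project onto the first cell having label $y$. Define
$$\omega_y(\xi)=\|Q_y\xi\|+\sqrt{\theta_y},\qquad W_y=\sum_t\big(\omega_y(\Phi_t)+\omega_y(\chi_t)\big),$$
$$B_t=\sum_{y\in Y}\theta_y^{-1}\big\|\hat n_y\mathbf 1[\hat n_y\ge3]\,\chi_t\big\|^2.$$
For unit $\xi$, orthogonality of the $Q_y$ and then Minkowski's inequality give
$$\sum_{y\in Y}\omega_y(\xi)^2\le4,\qquad\sum_{y\in Y}W_y^2=O(T^2).\tag{2}$$

**Lemma 18.** For $y\in Y$, let $\Lambda_y$ be a finitely supported signed measure on $[0,1]^2$. Suppose it annihilates polynomials of degree at most $3$ and satisfies $\int d(\kappa)^2\,\mathrm d|\Lambda_y|\le1/\theta_y$. Then
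$$\Big|\sum_{y\in Y}\int A(P^{y,\kappa})\,\mathrm d\Lambda_y\Big|=O\Big(T^2+\sum_t\sqrt{B_t}\Big).$$

*Proof.* Fix $y$ and $\kappa$, write $\theta=\theta_y$ and $d=d(\kappa)$, and let primes refer to $P^{y,\kappa}$. Let $\Gamma$ multiply $|y,c\rangle$ by $\sqrt{\kappa_c}$ and fix all other symbols. Its tensor power $\boldsymbol\Gamma$ over all cells is a contraction that fixes $\Omega$ and commutes with every $G_t$. Put
$$\eta=\sqrt{P(*)+\theta d}-\sqrt{P(*)}=\frac{\theta d}{2\sqrt{P(*)}}+O(\theta^2d^2),$$
$$|b\rangle=\sqrt\theta\sum_c(1-\kappa_c)|y,c\rangle-\eta|*\rangle.$$
Then $v'=\Gamma v-\eta|*\rangle$ and $\Gamma v'=v+b$. Consequently,
$$R'\Gamma-\Gamma R=\eta|*\rangle\langle v|-|v'\rangle\langle b|,$$
$$\Gamma(R'\Gamma-\Gamma R)=\eta|*\rangle\langle v|-|v\rangle\langle b|-|b\rangle\langle b|.\tag{3}$$
So $E=R'\boldsymbol\Gamma-\boldsymbol\Gamma R$ satisfies $\|E\xi\|=O(d\sqrt\theta\,\omega_y(\xi))$ for unit $\xi$. Moving $\boldsymbol\Gamma$ through the circuit one factor at a time, backwards and then forwards, gives
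$$\|\chi_t'-\boldsymbol\Gamma\chi_t\|\le\sum_{s>t}\|E\chi_s\|=O(d\sqrt\theta\,W_y),\tag{4}$$
$$2A(P')-2A(P)=\sum_t\langle\chi'_t|E|\Phi_t\rangle=\sum_t\langle\chi_t|\boldsymbol\Gamma E|\Phi_t\rangle+O(d^2\theta W_y^2).$$

Now substitute (3). The term $|b\rangle\langle b|$ and the nonlinear part of $\eta$ contribute $O(d^2\theta\,\omega_y(\chi_t)\omega_y(\Phi_t))$ for each $t$, which the error term absorbs. Let $m_c$ count the copies of $(y,c)$ outside the first cell. We obtain
$$2A(P')-2A(P)=\sum_{t,c}\big\langle\chi_t\big|H_c\otimes(1-\kappa_c)\kappa_1^{m_1}\kappa_2^{m_2}\big|\Phi_t\big\rangle+O(d^2\theta W_y^2).$$
Here $H_c$ acts on the first cell, is independent of $\kappa$, and satisfies $\|H_c\xi\|=O(\sqrt\theta\,\omega_y(\xi))$.

The integral of $(1-\kappa_c)\kappa_1^{m_1}\kappa_2^{m_2}$ against $\Lambda_y$ vanishes when $m_1+m_2\le2$. In general it equals the integral of $(1-\kappa_c)(\kappa_1^{m_1}\kappa_2^{m_2}-1)$, so its size is at most $(m_1+m_2)/\theta$. Since $m_1+m_2\le\hat n_y$, label $y$ contributes
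$$O\Big(W_y^2+\sum_t\theta_y^{-1/2}\big\|\hat n_y\mathbf 1[\hat n_y\ge3]\chi_t\big\|\,\omega_y(\Phi_t)\Big).$$
Sum over $y$, using Cauchy–Schwarz and (2). ∎

**The hard instances.** Let $\lambda=\log_2(2+\min\{r,n\epsilon^2\})$ and $T=c\sqrt{n/\lambda}/\epsilon$, for a small constant $c$. In view of the $\Omega(1/\epsilon)$ bound, we may assume $n$ is large in terms of $c$.

Put $\vartheta=1/(32N)$ and $\gamma=64\epsilon$. Let $J\ge0$ be the least integer with $2^J\vartheta\ge1/T$, and set
$$L=\min\{J,\lceil2\log_2r\rceil\},\qquad\theta^{(\ell)}=2^{J-\ell}\vartheta,\qquad\mu=\frac1{128(L+1)}.$$
Then $L+1=O(\lambda+\log(1/c))$. Draw the pairs $(P(y,1),P(y,2))$ independently from one of two priors $\pi_0,\pi_1$:

- For $0\le\ell\le L$, with probability $\mu/(N\theta^{(\ell)})$ the pair is $(\theta^{(\ell)},\theta^{(\ell)})$. We call $y$ a *mask of level $\ell$*. These probabilities sum to at most $1/2$.
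- With probability $1/2$, the pair is $\vartheta(1-\gamma,1-\gamma)$ under $\pi_0$. Under $\pi_1$ it is instead $\vartheta(1,1-2\gamma)$ or $\vartheta(1-2\gamma,1)$, each equally likely.
- Otherwise the pair is $(0,0)$.

Let $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$. Under every $\pi_\tau$, the total mass of the labels has mean at most $1/16$, and $\theta^{(0)}\le n^{-1/3}$. By Chernoff's bound, the total exceeds $1/4$ with probability $e^{-\Omega(n^{1/3})}$. We set $A=0$ if it exceeds $1$. Under $\pi_0$ we have $p=q$. Under $\pi_1$, with probability $1-o(1)$, we have $\|p-q\|_1\ge(N/4)\cdot2\gamma\vartheta=\epsilon$.

Let $\mathcal G_y$ be the event that the labels other than $y$ have total mass at most $1/4$. Let $Y$ be the set of masks $y$ for which $\mathcal G_y$ holds. If $Y$ is nonempty, then $P(*)\ge1/2$. For quantities $X_y$, write
$$\mathbb E_\ell X=\frac1N\sum_y\mathbb E[\mathbf 1_{\mathcal G_y}X_y\mid y\text{ has level }\ell].$$
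Then
$$\mathbb E\sum_{y\in Y}X_y=\sum_\ell\frac\mu{\theta^{(\ell)}}\,\mathbb E_\ell X.\tag{5}$$

**Lemma 19.** Under every $\pi_\tau$ and for every $t$, we have $\mathbb EB_t=O(T^2)$.

*Proof.* First drop the factor $\hat n_y$. Put
$$a_\ell^2=\frac\mu{(\theta^{(\ell)})^2}\,\mathbb E_\ell\big\|\mathbf 1[\hat n_y\ge3]\chi_t\big\|^2,\qquad e_\ell^2=\frac\mu{\theta^{(\ell)}}\,\mathbb E_\ell W_y^2.$$
Then $a_0\le T$, and $\sum_\ell e_\ell^2=O(T^2)$ by (2) and (5).

Taking $\kappa=(1/2,1/2)$ turns a mask of level $\ell$ into one of level $\ell+1$. In this case $\boldsymbol\Gamma=2^{-\hat n_y/2}$, which is at most $2^{-3/2}$ where $\hat n_y\ge3$. So (4) gives
$$a_{\ell+1}\le2^{-1/2}a_\ell+O(e_\ell).$$
Taking $l^2$-norms over $\ell$ yields $\sum_\ell a_\ell^2=O(T^2)$.

Next let $w(k)=\max\{k-3,0\}^2$ and $\Psi_t=\sum_{y\in Y}\theta_y^{-1}\langle\chi_t|w(\hat n_y)|\chi_t\rangle$. This is zero at the start of the backward evolution, and the $G_t$ do not change it. With $m=\hat n_y-Q_y$, one application of $R$ changes $w(\hat n_y)$ by
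$$(RQ_yR-Q_y)\otimes\big(w(m+1)-w(m)\big).$$
The second factor lies between $0$ and $2\hat n_y\mathbf 1[\hat n_y\ge3]$. The first factor equals
$$2\theta_y|v\rangle\langle v|-|v\rangle\langle v|Q_y-Q_y|v\rangle\langle v|,$$
and $\|Q_yv\|^2=2\theta_y$. So the expectation of the change is $O(\sqrt{\theta_y}\,\omega_y(\chi_t)\|\hat n_y\mathbf 1[\hat n_y\ge3]\chi_t\|)$. By (2), $|\Psi_{t-1}-\Psi_t|=O(\sqrt{B_t})$.

Let $\bar B=\max_t\mathbb EB_t$. Since $k^2\le2w(k)+18$, the two estimates give $\bar B=O(T\sqrt{\bar B}+T^2)$. Hence $\bar B=O(T^2)$. ∎

**Proof of the lower bound in Theorem 10.** Suppose an $(r,T)$-algorithm tests closeness. Then $\mathbb EA$ changes by at least $0.1$ between $\tau=0$ and $\tau=1$. Let $\Lambda=\pi_1-\pi_0$. For $\alpha,\beta\in[0,\theta^{(0)}]$, let $h(\alpha,\beta)$ be the average over $y$ of $\mathbb E[\mathbf 1_{\mathcal G_y}A]$, with the pair of $y$ set to $(\alpha,\beta)$ and the others drawn from $\pi_\tau$. Then
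$$\frac{\mathrm d}{\mathrm d\tau}\mathbb EA=N\int h\,\mathrm d\Lambda+o(1).\tag{6}$$

Put $\sigma=\gamma^2\vartheta^2$. The measure $\Lambda$ is a second difference, so
$$\Big|\int\varphi\,\mathrm d\Lambda\Big|=O\Big(\sigma\max_{[0,\vartheta]^2}\|\nabla^2\varphi\|\Big).\tag{7}$$
Let $\mathcal I_\ell$ be bicubic Lagrange interpolation on the grid $\theta^{(\ell)}\cdot\{0,\frac13,\frac23,1\}^2$. Define a signed measure $\Xi_\ell$ on this grid by $\int\varphi\,\mathrm d\Xi_\ell=\int\mathcal I_\ell\varphi\,\mathrm d\Lambda$. By (7), its total variation is $O(\sigma/(\theta^{(\ell)})^2)$. With $\Xi_{L+1}=\Lambda$, write
$$\Lambda=\Xi_0+\sum_{\ell=0}^L\Lambda^{(\ell)},\qquad\Lambda^{(\ell)}=\Xi_{\ell+1}-\Xi_\ell.$$
Each $\Lambda^{(\ell)}$ is supported in $[0,\theta^{(\ell)}]^2$ and annihilates polynomials of degree at most $3$. We bound the pieces in turn.

*The top piece.* Since $|h|\le1$ and $\theta^{(0)}\ge1/T$, we have $|\int h\,\mathrm d\Xi_0|=O(\sigma T^2)$.

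*The pieces with $\ell<L$, and with $\ell=L$ if $L=J$.* In the variable $\kappa=(\alpha,\beta)/\theta^{(\ell)}$,
$$\int d(\kappa)^2\,\mathrm d|\Lambda^{(\ell)}|=O\big(\sigma/(\theta^{(\ell)})^2\big).$$
For $\ell<L$, this follows from the total variation bound. For $\ell=L=J$, we also use $\theta^{(L)}=\vartheta$ and the fact that $d(\kappa)=2\gamma$ on the support of $\Lambda$.

Give each $y\in Y$ of such a level $\ell$ the measure $(\theta^{(\ell)}/\mu)\Lambda^{(\ell)}$, and give the other masks the zero measure. These measures satisfy the hypothesis of Lemma 18 up to a common factor $O(\sigma/\mu)$. By (5), Lemmas 18 and 19, and Jensen's inequality, the pieces together contribute $O(\sigma T^2/\mu)$.

*The piece with $\ell=L<J$.* Here $\theta^{(L)}\le2/(r^2T)$. By Lemma 15, the fourth derivatives of $h$ are $O((rT)^4)$. Subtract the cubic Taylor polynomial of $h$ at the origin, which $\Lambda^{(L)}$ annihilates. On $[0,\theta^{(L)}]^2$, the remainder is $O(T^2(\theta^{(L)})^2)$ and its second derivatives are $O(T^2)$. By (7) and the bound on $\Xi_L$, this piece contributes $O(\sigma T^2)$.

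Thus (6) has absolute value at most
$$O(N\sigma T^2/\mu)+o(1)=O\big(\epsilon^2T^2(L+1)/n\big)+o(1)=O\big(c^2\log(1/c)\big)+o(1).$$
For small $c$ and large $n$, this is below $0.1$ for every $\tau$, a contradiction. ∎

## 5 Conclusion and open problems

One round of purified queries is equivalent to classical sampling. A second round gives the full quadratic speedup for estimating a probability and for $l^2$-closeness testing. For $l^1$-closeness testing, $r$ rounds save at most a further factor $O(\sqrt{\log r})$. Some questions remain.

- Can robust $l^2$-closeness be tested with $O(1/(\nu\epsilon))$ queries in two rounds instead of three?
- What is the cost of estimating total variation distance in $r$ rounds?
- What is the cost of $l^1$-closeness testing when each coherent subroutine has a bounded total number of queries, as in [AGK26]?
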